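# The Average-Case Complexity of Finding Stationary Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Average-case analysis has identified optimal first-order methods for random quadratics. For nonconvex objectives, the standard random model is a high-dimensional Gaussian process. There the optimal rate has been unknown, as has whether linear convergence is possible. We settle both questions for the RBF kernel: finding a point with gradient norm at most $\varepsilon$ takes $\Theta(\varepsilon^{-1/2})$ gradient queries. The lower bound covers all adaptive randomized algorithms, and an explicit accelerated method attains it. If the function value is also prescribed, at any fixed level strictly inside the reachable range, the complexity rises to $\Theta(\varepsilon^{-2/3})$.

## 1 Introduction

The complexity of nonconvex optimization is usually measured by the number of gradient queries needed to reach $\|\nabla f(x)\|\le\varepsilon$. Gradient descent needs $O(\varepsilon^{-2})$ queries, which is optimal in the worst case [3]. With Lipschitz third derivatives, $\tilde O(\varepsilon^{-5/3})$ queries suffice [4], and no amount of smoothness brings deterministic first-order methods below $\Omega(\varepsilon^{-8/5})$ [3]. These lower bounds use adversarial functions and say little about typical ones.

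Average-case analysis draws the objective at random instead. For random quadratics it yields exact rates and optimal methods [5, 6]. The usual nonconvex model is an isotropic Gaussian process (GP) in high dimension [7, 8]. Benning and Döring [2] recently showed that gradient span algorithms behave deterministically in this model as the dimension grows. Their theorem describes any fixed number of steps of a given method, which leaves the complexity of the problem open:

- **Q1** Can any first-order algorithm converge linearly on a typical nonconvex function? If not, what limits the rate?
- **Q2** Can the worst-case rates be beaten, and which algorithm is optimal?

We answer both for the RBF kernel. For **Q1**, every algorithm making $T$ queries is left with gradient norm at least $1/(8T^2)$, up to an error that vanishes with the dimension. For **Q2**, we construct a method that reaches $O(1/T^2)$.

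Our starting point is the analysis of local Bayesian optimization by Wu, Kim, Garnett and Gardner [1]. They control a gradient through its posterior covariance, which depends only on the query locations, and they bound that covariance with central differencing designs. We apply this idea to arbitrary algorithms. Outside the subspace an algorithm has explored, the posterior gradient covariance is an explicit multiple of the identity. This reduces the random optimization problem to a deterministic design problem, which we solve up to constants.

Our contributions are the following.

1. We give a nonasymptotic description of what any first-order algorithm sees on a GP sample path.
2. We prove a lower bound of $\Omega(\varepsilon^{-1/2})$ queries, with no span, stability or computational restriction.
3. We give an algorithm that uses $O(\varepsilon^{-1/2})$ queries.
4. We determine how the complexity depends on the function value at the stationary point.

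## 2 Background and Related Work

**The oracle model.** Let $k(x,y)=\exp(-\frac12\|x-y\|^2)$ and $f\sim\mathcal{GP}(0,k/d)$ on $\mathbb R^d$. This is the scaling of [2], under which the gradient at a fixed point has norm close to one. An *algorithm* chooses $x_1,\dots,x_T$ in sequence and receives $f(x_t)$ and $\nabla f(x_t)$. Each query is a measurable function of the earlier replies and an independent random seed. Repeating a query reveals nothing, so we take the queries to be distinct.

**Gaussian process derivatives.** Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and write $k_x=k(x,\cdot)$. The function $D_{x,e}=\langle\cdot-x,e\rangle k_x$ represents the functional $g\mapsto\partial_e g(x)$. Direct differentiation gives

$$
\begin{aligned}
\langle D_{x,e},k_y\rangle_{\mathcal H}&=\langle y-x,e\rangle\,k(x,y),\\
\langle D_{x,e},D_{y,e'}\rangle_{\mathcal H}&=\big(\langle e,e'\rangle-\langle y-x,e\rangle\langle y-x,e'\rangle\big)k(x,y).
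\end{aligned}\tag{1}
$$

Setting $y=x$ and applying Bessel's inequality, we obtain

$$|g(x)|^2+\|\nabla g(x)\|^2\le\|g\|_{\mathcal H}^2 .\tag{2}$$

**Existing bounds.** To our knowledge, the only rates previously available for this problem come from worst-case arguments, and no lower bound on the rate was known. For noiseless function evaluations, [1] shows that a variant of GIBO [9] reaches squared gradient norm $O(d/n)$ with $n$ evaluations. Reductions of general first-order methods to a canonical form are known in statistical estimation [10]. The closest precedent for our Lemma 1 is the limit theorem of [2], which concerns gradient span algorithms with continuous, dimension-independent coefficients.

**Random landscapes.** Work on spin glasses has mainly studied attainable function values. Optimization by orthogonal increments, which we use, comes from [11, 12]. Huang and Sellke proved that Lipschitz algorithms cannot exceed the values these methods reach [13], and gave hardness results for finding stable local optima [14]. The value $2$ below is the analogue of their threshold. These results do not determine a rate for the gradient norm.

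## 3 What Does an Algorithm See?

Fix a two-dimensional subspace $V_0$ and assume $d\ge2T+2$. To any run of any algorithm we attach two orthonormal sequences.

- Let $\varphi_1,\dots,\varphi_T\in\mathcal H$ be the Gram–Schmidt orthonormalization of $k_{x_1},\dots,k_{x_T}$, known as the Newton basis [15].
- Let $V_t=V_0+\operatorname{span}(x_1,\dots,x_t,\xi_1,\dots,\xi_{t-1})$, and let $\xi_t$ be the normalized projection of $\nabla f(x_t)$ onto $V_t^\perp$.

By construction,

$$\xi_t\perp x_s\qquad\text{for all }s\le t.\tag{3}$$

Just before the $t$-th reply, the posterior covariance of $\nabla f(x_t)$ on $V_t^\perp$ is $\varphi_t(x_t)^2I/d$. The new part of the gradient therefore has a random direction but a nearly deterministic length. This suggests the following approximation.

**Definition 1 (Skeleton).** The *skeleton* of the run is

$$F(x)=\sum_{t=1}^T\langle x,\xi_t\rangle\,\varphi_t(x).$$

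**Lemma 1.** *For every algorithm, the posterior mean $\mu_T$ satisfies $\mathbb E\|\mu_T-F\|_{\mathcal H}^2\le9T^2/d$. Consequently, with probability at least $1-\delta$, for all $t\le T$,*

$$|f(x_t)-F(x_t)|\le\frac{3T}{\sqrt{d\delta}},\qquad\|\nabla f(x_t)-\nabla F(x_t)\|\le\frac{3T}{\sqrt{d\delta}} .$$

The bound holds however close together or far apart the queries are. It remains to study $F$.

Let $U$ be the linear isometry with $U\varphi_t=\xi_t$, so that $U^*x=\sum_t\langle x,\xi_t\rangle\varphi_t$. An algorithm can compute $Ug$ for any combination $g$ of kernel sections at points it has already queried. At a queried point $x$, the product rule gives

$$F(x)=(U^*x)(x),\qquad\nabla F(x)=Uk_x+\nabla(U^*x)(x).\tag{4}$$

In the last term, $U^*x$ is a fixed function whose gradient is evaluated at $x$. The first term has norm one, so a stationary point requires the two terms to cancel.

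## 4 An Accelerated Algorithm

The algorithm takes an integer $m$ and a target value $\lambda$, and makes $N=3m$ mutually orthogonal steps. It uses a large absolute constant $A\ge24$, fixed in Appendix C. We write $\kappa=A^{-1/2}$ and require

$$m\ge A^4,\qquad\eta:=2-|\lambda|\ge A^2/m.\tag{5}$$

**Step lengths.** For $0\le t\le N$, set

$$s(t)=\sqrt m+t+(t-m)_+^2,\qquad b_t=\sqrt{A/s(t)},\qquad a_t=b_t\min\Big\{1,\frac{3m-t}{m}\Big\}.$$

The step length $a_t$ falls to order $m^{-1/2}$ in the first third of the run, to order $1/m$ in the second, and to zero in the last. We also write

$$\tilde a_t=\sqrt{1-e^{-a_t^2}},\qquad w_t=\exp\Big(-\frac12\sum_{j\ge t}a_j^2\Big),\qquad\tau_t=\frac{a_t}{\sqrt{e^{a_t^2}-1}}\quad(t<N).$$

**Angles.** Starting from $\lambda_N=\lambda$, define

$$\lambda_{t-1}=\lambda_t\,e^{a_{t-1}^2/2}\Big(1-\tfrac12a_t\tilde a_{t-1}e^{a_t^2}\Big),\qquad c_t=\tfrac12\lambda_te^{a_t^2},\qquad\sigma_t=\sqrt{1-c_t^2}.\tag{6}$$

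Lemma 5 shows that $|c_t|<1$. The recursion is chosen so that

$$w_t\lambda_t-w_{t-1}\lambda_{t-1}=w_ta_t\tilde a_{t-1}c_t.\tag{7}$$

**Central differences.** For $h=m^{-1/2}$ and a unit vector $n$, define

$$\psi_{z,n}=\frac{k_{z+hn}-k_{z-hn}}{\sqrt{2-2e^{-2h^2}}},\qquad\gamma=\frac h{\sqrt{\sinh h^2}},\qquad G_t=\gamma\,w_{t+1}a_{t+1}\sigma_{t+1}\tilde a_t .$$

The function $\psi_{z,n}$ is the normalized two-point design used in [1].

**Algorithm 1.** Let $z_0=0$ and $R_0=R_1=0$, and let $e_0,n_0$ be an orthonormal basis of $V_0$. Query $z_0$. For $t=0,\dots,N-1$:

1. Set $z_{t+1}=z_t+a_te_t$.
2. Set $p_t=\min\{\sqrt{\kappa a_t},\,\|R_t\|/G_t\}$ if $t<2m$, and $p_t=0$ otherwise. Set $g_t=R_t/\|R_t\|$, omitting all terms that contain $g_t$ when $p_t=0$.
3. Query the at most seven new points that appear in
$$u_{t+1}=\frac{k_{z_{t+1}}-e^{-a_t^2/2}k_{z_t}}{\tilde a_t},\qquad v_{t+1}=\sqrt{1-p_t^2}\;\psi_{z_{t+1},n_t}+p_t\,\frac{\psi_{z_{t+1},g_t}-e^{-a_t^2/2}\psi_{z_t,g_t}}{\tilde a_t}.$$
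4. Set $e_{t+1}=c_{t+1}Uu_{t+1}-\sigma_{t+1}Uv_{t+1}$ and $n_{t+1}=\sigma_{t+1}Uu_{t+1}+c_{t+1}Uv_{t+1}$.
5. If $t\ge1$, set $R_{t+1}=R_t-G_tp_tg_t+\rho_t$, where
$$\rho_t=w_t\big(\tilde a_{t-1}c_t+\tau_ta_{t+1}c_{t+1}-\lambda_ta_t\big)e_t+\Big(w_t\tilde a_{t-1}\sigma_t-\gamma w_{t+1}a_{t+1}\sigma_{t+1}\sqrt{1-p_t^2}\Big)n_t .$$

Return $z_N$.

The vector $R_t$ records the part of the *final* gradient that lies in directions already used. Shrinking the steps adds a residual $\rho_t$ to it. The second term of $v_{t+1}$, a finite-difference probe of the third derivative of $f$, removes part of the accumulated residual. This feedback has no counterpart for a quadratic objective. It lets the steps shrink to order $1/m$ while the residual shrinks with them.

## 5 Complexity Results

We state the results here and prove them in the appendices.

**Definition 2 (Complexity).** Let $\mathsf T(\varepsilon)$ be the least $T$ for which some sequence of $T$-query algorithms, one per dimension, queries a point with $\|\nabla f(x)\|\le\varepsilon$ with probability tending to one as $d\to\infty$. Define $\mathsf T(\varepsilon,\lambda)$ by also requiring $|f(x)-\lambda|\le\varepsilon$.

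### 5.1 Lower Bounds

The next two lemmas are deterministic and rely only on the orthogonality relation (3).

**Lemma 2.** *Every queried point satisfies $|F(x)|\le2-\dfrac1{2T}$.*

**Lemma 3.** *Every queried point satisfies $\|\nabla F(x)\|\ge\dfrac{\sqrt{4-F(x)^2}}{8\,T^{3/2}}$.*

Lemma 3 permits smaller gradients near the values $\pm2$, and Lemma 2 limits how near an algorithm can get. Together they answer Q1.

**Theorem 1.** *Let $d\ge2T+2$. For every algorithm, with probability at least $1-\delta$,*

$$\min_{1\le t\le T}\|\nabla f(x_t)\|\ge\frac1{8T^2}-\frac{3T}{\sqrt{d\delta}} .$$

In particular, no first-order method converges linearly at a dimension-free rate.

### 5.2 Upper Bounds

**Lemma 4.** *There are absolute constants $A$ and $C$ such that, under (5), the output of Algorithm 1 satisfies*

$$\|\nabla F(z_N)\|+|F(z_N)-\lambda|\le C\sqrt\eta\;m^{-3/2}.$$

Taking $\lambda$ as close to $-2$ as (5) allows answers Q2.

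**Theorem 2.** *Let $m\ge A^4$, $T=21m+1$ and $d\ge2T+2$. Algorithm 1 with $\lambda=-2+A^2/m$ makes at most $T$ queries. For an absolute constant $C'$, with probability at least $1-\delta$,*

$$\|\nabla f(z_N)\|\le\frac{C'}{T^2}+\frac{3T}{\sqrt{d\delta}},\qquad f(z_N)\le-2+\frac{C'}T+\frac{3T}{\sqrt{d\delta}} .$$

For fixed $\delta$, Theorems 1 and 2 match once $d$ exceeds a constant multiple of $T^6$. By Lemma 2, the function value also approaches $-2$ at the optimal rate.

**Corollary 1.** *For $0<\varepsilon\le\frac12$,*

$$\mathsf T(\varepsilon)=\Theta(\varepsilon^{-1/2}).$$

*If $\eta=2-|\lambda|\ge4\varepsilon$, then*

$$\mathsf T(\varepsilon,\lambda)=\Theta\big(\eta^{-1}+\eta^{1/3}\varepsilon^{-2/3}\big).$$

*All implied constants are absolute.*

The first term is the cost of reaching the level, and the second is the cost of making the gradient small there. They balance at $\eta\asymp\sqrt\varepsilon$. Stationary points at a fixed intermediate level are thus strictly harder to find than those near the threshold.

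The upper bound also holds without a gradient oracle.

**Corollary 2.** *In the setting of Theorem 2, suppose $d\ge T^6/\delta$. With $n=(d+1)T$ noiseless function evaluations, one can find a point with $\|\nabla f(x)\|^2=O\big((d/n)^4\big)$ with probability at least $1-2\delta$.*

For this kernel and range of budgets, this improves the $O(d/n)$ rate of [1].

## 6 Discussion and Open Questions

On a high-dimensional RBF sample path, stationary points can be found much faster than worst-case theory allows for, but the rate is still polynomial. Both facts follow from the form of the posterior gradient covariance.

Our results concern the RBF kernel and exact oracle replies. Lemma 2 and Algorithm 1 use the product structure of this kernel, and other isotropic kernels may have other exponents. We have not optimized the constants or the condition $d\gtrsim T^6$. We also do not prove a lower bound matching Corollary 2, since $dT$ function evaluations can be placed more flexibly than $T$ gradient queries. Finally, the exact average-case rates of gradient descent and of standard momentum methods remain to be found.

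## A Proof of the Skeleton Approximation

*Proof of Lemma 1.* The first $t$ replies reveal the linear functionals of $f$ represented by

$$\mathcal O_t=\operatorname{span}\{k_{x_i},D_{x_i,e}:i\le t,\ e\in\mathbb R^d\}.$$

The posterior mean $\mu_t$ is the element of $\mathcal O_t$ that matches these replies. Adaptively chosen observations update a GP by the same formulas as fixed ones. Hence, given the seed and the first $t-1$ replies, $\sqrt d\,(\mu_t-\mu_{t-1})$ is a standard Gaussian vector in $\mathcal O_t\ominus\mathcal O_{t-1}$.

The space $V_t$ is known before the $t$-th reply, and $d_t:=\dim V_t\le2t+1<d$. For $j\in\{t-1,t\}$, write $\mathcal O_j=\mathcal I_j+\mathcal N_j$, where

$$\mathcal I_j=\operatorname{span}\{k_{x_i},D_{x_i,e}:i\le j,\ e\in V_t\},\qquad\mathcal N_j=\operatorname{span}\{\langle\cdot,e\rangle\varphi_i:i\le j,\ e\perp V_t\}.$$

Here we used $D_{x_i,e}=\langle\cdot,e\rangle k_{x_i}$ for $e\perp V_t$. By (1), $\mathcal I_t\perp\mathcal N_t$, and

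$$\big\langle\langle\cdot,e\rangle\varphi_i,\ \langle\cdot,e'\rangle\varphi_l\big\rangle_{\mathcal H}=\langle e,e'\rangle\,\mathbf 1\{i=l\}\qquad(e,e'\perp V_t;\ i,l\le t).$$

Therefore

$$\sqrt d\,(\mu_t-\mu_{t-1})=\langle\cdot,Z_t\rangle\varphi_t+\zeta_t .$$

Conditionally on the past, $Z_t$ is standard Gaussian in $V_t^\perp$, and $\zeta_t$ is standard Gaussian in $\mathcal I_t\ominus\mathcal I_{t-1}$, a space of dimension at most $d_t+1$.

We claim that $\xi_t=Z_t/\|Z_t\|$. By induction, $Z_i\in V_t$ for $i<t$. For $e\perp V_t$, reflection across $e^\perp$ fixes $x_t$. It preserves $\zeta_i$ and $\varphi_i$ for $i\le t$, and $\langle\cdot,Z_i\rangle$ for $i<t$. All these functions therefore have zero derivative along $e$ at $x_t$, and

$$\sqrt d\,\partial_ef(x_t)=\sqrt d\,\partial_e\mu_t(x_t)=\langle e,Z_t\rangle\,\varphi_t(x_t).$$

Since $\varphi_t(x_t)>0$ and $Z_t\ne0$ almost surely, $\xi_t$ is well defined and the claim holds.

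It follows that

$$\sqrt d\,(\mu_T-F)=\sum_{t=1}^T\Big[(\|Z_t\|-\sqrt d)\,\langle\cdot,\xi_t\rangle\varphi_t+\zeta_t\Big],$$

and the $2T$ terms are mutually orthogonal. Conditionally on the past,

$$\mathbb E(\|Z_t\|-\sqrt d)^2\le\frac{\mathbb E(\|Z_t\|^2-d)^2}{d}=\frac{2(d-d_t)+d_t^2}{d}\le2+d_t .$$

Thus $d\,\mathbb E\|\mu_T-F\|_{\mathcal H}^2\le\sum_t(4t+5)\le9T^2$. Finally, $\mu_T$ has the same value and gradient as $f$ at each query, so Markov's inequality and (2) give the second assertion. ∎

## B Lower Bounds on the Skeleton

Fix a queried point $x$ and put

$$\alpha_t=\langle x,\xi_t\rangle,\qquad\beta_t=\varphi_t(x),\qquad X_t=\sum_{j\ge t}\alpha_j^2 .$$

Then $k_x=\sum_t\beta_t\varphi_t$, $\|\beta\|=1$ and $F(x)=\sum_t\alpha_t\beta_t$. For $s\le t$, relation (3) says that $\varphi_s$ is a combination of kernel sections at points orthogonal to $\xi_t,\dots,\xi_T$. Hence

$$\varphi_s(x)=e^{-X_t/2}\,\varphi_s\Big(x-\sum_{j\ge t}\alpha_j\xi_j\Big),\qquad\partial_{\xi_t}\varphi_s(x)=-\alpha_t\varphi_s(x)\qquad(s\le t).\tag{8}$$

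*Proof of Lemma 2.* Let $P_t=e^{-X_t/2}$ and $Q_t=(\sum_{s\le t}\beta_s^2)^{1/2}$. The first identity in (8) and Bessel's inequality give $Q_t\le P_t$. We use

$$|\alpha_t\beta_t|\le\tfrac12P_t\alpha_t^2+\frac{\beta_t^2}{2P_t}.$$

The first term is at most $P_t(e^{\alpha_t^2/2}-1)=P_{t+1}-P_t$, so these terms sum to at most one.

For the second term, let $q_t=Q_t-Q_{t-1}$. If $Q_t>0$, then

$$\frac{\beta_t^2}{2P_t}\le\frac{Q_t^2-Q_{t-1}^2}{2Q_t}=q_t-\frac{q_t^2}{2Q_t}\le q_t-\frac{q_t^2}2 .$$

The resulting bound is trivial if $Q_t=0$. Since $\sum_tq_t=1$, we have $\sum_tq_t^2\ge1/T$. These terms therefore sum to at most $1-1/(2T)$. ∎

The next proof shows that a small gradient produces an approximate eigenvector, with eigenvalue on the unit circle, of a strictly triangular matrix.

*Proof of Lemma 3.* For $y\in\mathbb C^T$, let $\varphi_y=\sum_sy_s\varphi_s$ and define

$$(Ky)_t=\partial_{\xi_t}\varphi_y(x)+\alpha_t\varphi_y(x).$$

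By the second identity in (8), $(Ky)_t$ depends only on the coordinates $y_{>t}$. Applying (2) to the real and imaginary parts of $\sum_{s>t}y_s\varphi_s$, followed by Cauchy–Schwarz, gives

$$\|(Ky)_{\ge t}\|\le\sqrt{1+X_t}\;\|y_{>t}\|.\tag{9}$$

Let $r_t=\partial_{\xi_t}F(x)$. The function $\varphi_\beta=k_x$ has value one and gradient zero at $x$, and $\varphi_\alpha=U^*x$. By (4),

$$K\beta=\alpha,\qquad K\alpha=r-\beta+F(x)\alpha .$$

By Lemma 2 we can write $F(x)=2\cos\theta$ with $\sin\theta>0$. Now take $y=\alpha-e^{-i\theta}\beta$. Then

$$Ky=e^{i\theta}y+r,\qquad\operatorname{Im}y=\beta\sin\theta .\tag{10}$$

Put $Y_t=\|y_{\ge t}\|/\sin\theta$ and $\varrho=\|r\|/\sin\theta$. We have $Y_t\ge\|\beta_{\ge t}\|$, so $Y_1\ge1$, while $Y_{T+1}=0$.

Suppose $Y_{t+1}\le\frac12$. Applying (9) to $\beta$ gives $X_t\le(1+X_t)Y_{t+1}^2$, that is, $1+X_t\le(1-Y_{t+1}^2)^{-1}$. Applying (9) to $y$ and using (10) then gives

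$$Y_t\le\varrho+\frac{Y_{t+1}}{\sqrt{1-Y_{t+1}^2}}\le\varrho+Y_{t+1}+Y_{t+1}^3 .$$

If $\varrho\le\frac14T^{-3/2}$, then $2T\varrho\le\frac12$ and $(2T\varrho)^3\le\varrho$. Backward induction yields $Y_{T+1-j}\le2j\varrho$ for all $j\le T$. In particular $Y_1\le\frac12$, a contradiction. Hence

$$\|\nabla F(x)\|\ge\|r\|\ge\frac{\sin\theta}{4T^{3/2}}=\frac{\sqrt{4-F(x)^2}}{8T^{3/2}} .\qquad∎$$

## C Analysis of Algorithm 1

Until $A$ is fixed, the constants in $O(\cdot)$ are absolute and do not depend on $A$. Each estimate is asserted for the indices at which its terms are defined.

### C.1 The Schedule

**Lemma 5.** *Assume (5) and $A\ge24$.*

*(a) We have $b_t\le\kappa$ and $\kappa b_t\ge1/(3m)$. For $t\ge2m$, also $\kappa b_t\le1/m$. Moreover,*

$$b_{t\pm1}-b_t=O(\kappa b_t^2),\qquad a_{t\pm1}-a_t=O(\kappa b_t^2),\qquad a_{t-1}-2a_t+a_{t+1}=O(b_t^3)\quad(t\ne2m).$$

*(b) We have $|c_t|<1$ and $b_t\le4\kappa\sigma_t$.*

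*(c) We have $c_{t+1}=c_t+O(b_t^3)$ and $\sigma_{t+1}=\sigma_t\big(1+O(\kappa b_t)\big)$.*

*Proof.* (a) The first three bounds follow from $\kappa b_t=s(t)^{-1/2}$, from $A^2\le s(t)\le9m^2$, and from $s(t)\ge m^2$ for $t\ge2m$.

Now treat $t$ as real. The function $s$ has a Lipschitz derivative, with $0\le s'\le3\sqrt s$ and $|s''|\le2$. Thus $|b'|\le\frac32\kappa b^2$ and $|b''|\le8\kappa^2b^3$. In particular, $b$ changes by a bounded factor on a unit interval. The factor $\min\{1,(3m-t)/m\}$ has slope at most $1/m\le3\kappa b$, and its only corner is at $2m$. The product rule gives the difference estimates.

(b) Since $a_t$ is nonincreasing, $\tilde a_{t-1}\ge\tilde a_t\ge a_te^{-a_t^2/2}$. So $a_t\tilde a_{t-1}e^{a_t^2}\ge a_t^2+a_t^4/2$, and (6) implies

$$|\lambda_{t-1}|\le|\lambda_t|\exp\big(\tfrac12(a_{t-1}^2-a_t^2)-\tfrac14a_t^4\big).$$

Iterating and using $|\lambda|/2\le e^{-A^2/(2m)}$, we get

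$$|c_t|\le\exp\Big(\frac32a_t^2-\frac{A^2}{2m}-\frac14\sum_{j>t}a_j^4\Big).$$

We claim that $\frac{A^2}{2m}+\frac14\sum_{j>t}a_j^4\ge\frac{A^2}{8s(t)}$. For $t\ge m$ this holds because $s(t)\ge m$. For $t<m$ it follows from

$$\sum_{j=t+1}^ms(j)^{-2}\ge\frac1{s(t)+1}-\frac1{s(m)+1}\ge\frac1{2s(t)}-\frac1m .$$

Also $\frac32a_t^2\le\frac{A^2}{16s(t)}$, because $A\ge24$. Hence $c_t^2\le e^{-A^2/(8s(t))}$. Since $s(t)\ge A^2$, this gives $\sigma_t^2\ge A^2/(16s(t))=b_t^2/(16\kappa^2)$.

(c) By (6), $c_t$ equals $c_{t+1}$ times the exponential of

$$\tfrac32a_t^2-a_{t+1}^2+\log\big(1-\tfrac12a_{t+1}\tilde a_te^{a_{t+1}^2}\big)=O(\kappa b_t^3+b_t^4).$$

This proves the first estimate. By (b), $|\sigma_{t+1}-\sigma_t|\le2|c_{t+1}-c_t|/\sigma_t=O(\kappa^2b_t\sigma_t)$, which proves the second. ∎

### C.2 The Final Gradient

**Lemma 6.** *The vectors $e_0,n_0,\dots,e_N,n_N$ are orthonormal. At $x=z_N$,*

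$$F(x)=\lambda+O(m^{-6}),\qquad\big\|\nabla F(x)-R_N-\tilde a_{N-1}Uu_N\big\|=O(m^{-3}).$$

*Proof.* **Orthogonality.** Let $W_t=\operatorname{span}\{e_j,n_j:j<t\}$. We argue by induction. At the start of iteration $t$, the vectors up to $e_t,n_t$ are orthonormal, and $R_t$ and all earlier queries lie in $W_t$.

Let $\chi_{t+1}$ denote the fraction multiplying $p_t$ in $v_{t+1}$. Expanding the kernel gives, for $y\in\mathbb R^d$,

$$
\begin{aligned}
\psi_{z,n}(y)&=k_z(y)\,\frac{\sinh(h\langle y-z,n\rangle)}{\sqrt{\sinh h^2}},\\
u_{t+1}(y)&=k_{z_t}(y)\,\frac{e^{a_t\langle y,e_t\rangle}-1}{\sqrt{e^{a_t^2}-1}},\\
\chi_{t+1}(y)&=u_{t+1}(y)\,\frac{\sinh(h\langle y-z_t,g_t\rangle)}{\sqrt{\sinh h^2}}.
\end{aligned}\tag{11}
$$

Each $\psi_{z,n}$ has norm one. So do $u_{t+1}$ and $\chi_{t+1}$, because

$$\langle k_{z_{t+1}},k_{z_t}\rangle_{\mathcal H}=\langle\psi_{z_{t+1},g_t},\psi_{z_t,g_t}\rangle_{\mathcal H}=e^{-a_t^2/2}.$$

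By (11), the functions $u_{t+1}$, $\chi_{t+1}$ and $\psi_{z_{t+1},n_t}$ all vanish on $W_t$. The function $\chi_{t+1}$ also vanishes at $z_{t+1}$. The function $\psi_{z_{t+1},n_t}$ vanishes at every point used in the other two.

By the reproducing property, these three functions are orthogonal to one another and to all earlier kernel sections. Thus $u_1,v_1,\dots,u_{t+1},v_{t+1}$ are orthonormal. Since $U$ is an isometry with range orthogonal to $V_0$, and step 4 is a rotation, the induction continues.

**The two terms of (4).** We now have $k_{z_t}(x)=w_t$ and $w_t\tilde a_{t-1}u_t=w_tk_{z_t}-w_{t-1}k_{z_{t-1}}$. Telescoping and using step 4 give

$$Uk_x=w_0Uk_0+\sum_{t=1}^Nw_t\tilde a_{t-1}(c_te_t+\sigma_tn_t),\qquad U^*x=\sum_{t=1}^Na_t(c_tu_t-\sigma_tv_t).\tag{12}$$

The vector $x-z_t$ is orthogonal to both $n_t$ and $g_t$. Evaluating and differentiating (11) at $x$ therefore yields

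$$
\begin{aligned}
u_{t+1}(x)&=w_{t+1}\tilde a_t,&\nabla u_{t+1}(x)&=w_t\tau_te_t-w_{t+1}\tilde a_t(x-z_{t+1}),\\
v_{t+1}(x)&=0,&\nabla v_{t+1}(x)&=\gamma w_{t+1}\Big(\sqrt{1-p_t^2}\,n_t+p_t\tilde a_tg_t\Big).
\end{aligned}\tag{13}
$$

By (4) and (7),

$$F(x)=\sum_{t=1}^Nw_ta_t\tilde a_{t-1}c_t=\lambda-w_0\lambda_0 .$$

Since $x-z_t=\sum_{j\ge t}a_je_j$, relation (7) also gives

$$\sum_{t=1}^Nw_ta_t\tilde a_{t-1}c_t\,(x-z_t)=\sum_{j=1}^{N-1}(w_j\lambda_j-w_0\lambda_0)\,a_je_j .$$

Substitute (12) and (13) into (4) and collect terms, recalling that $a_N=0$, $w_N=1$ and $p_0=0$:

$$
\begin{aligned}
\nabla F(x)={}&\sum_{t=1}^{N-1}(\rho_t-G_tp_tg_t)+\tilde a_{N-1}Uu_N\\
&+w_0Uk_0+a_1\big(c_1w_0\tau_0e_0-\gamma\sigma_1w_1n_0\big)+w_0\lambda_0(x-z_1).
\end{aligned}
$$

The sum in the first line is $R_N$. As $|\lambda_0|\le2$ and $w_0=e^{-\|x\|^2/2}$, the second line has norm $O(w_0(1+\|x\|))=O(\sqrt{w_0})$. Finally,

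$$\|x\|^2\ge A\sum_{t=0}^m\frac1{\sqrt m+t}\ge\frac A2\log m,$$

so $w_0\le m^{-A/4}\le m^{-6}$. ∎

### C.3 The Feedback

*Proof of Lemma 4.* **Size of the new residual.** By Lemma 5, the coefficient of $e_t$ in $\rho_t/w_t$ is

$$c_t(a_{t-1}-2a_t+a_{t+1})+O(b_t^3).$$

For $t\ne2m$ this is $O(b_t^3)=O(\kappa\sigma_tb_t^2)$. For $t=2m$ it is $O(b_t^2)$.

The coefficient of $n_t$ in $\rho_t/w_t$ is

$$\tilde a_{t-1}\sigma_t-\gamma\,e^{a_t^2/2}a_{t+1}\sigma_{t+1}\sqrt{1-p_t^2}.$$

Each of $1-\gamma=O(m^{-2})$, $a_t^2$ and $p_t^2$ is $O(\kappa b_t)$. By Lemma 5, both terms in this coefficient equal $a_t\sigma_t+O(\kappa\sigma_tb_t^2)$. Hence

$$\|\rho_t\|=O(\kappa w_t\sigma_tb_t^2)\quad(t\ne2m),\qquad\|\rho_{2m}\|=O(b_{2m}^2).\tag{14}$$

**The first $2m$ steps.** Here $a_t=b_t$. We prove by induction that

$$\|R_t\|\le B_t:=\sqrt\kappa\,w_t\sigma_ta_t^{3/2}\qquad(1\le t\le2m).$$

This holds at $t=1$. For $t<2m$, the vector $\rho_t$ is orthogonal to $R_t$, so the choice of $p_t$ gives

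$$\|R_{t+1}\|^2=\big(\|R_t\|-G_t\sqrt{\kappa a_t}\big)_+^2+\|\rho_t\|^2 .$$

For small $\kappa$, Lemma 5 gives $G_t\ge\frac12w_t\sigma_ta_t^2$, and thus $G_t\sqrt{\kappa a_t}\ge\frac12a_tB_t$. By (14), Lemma 5 and $w_{t+1}\ge w_t$, there is an absolute constant $C_1$ with

$$\|\rho_t\|^2\le C_1\kappa a_tB_t^2,\qquad B_{t+1}^2\ge(1-C_1\kappa a_t)B_t^2 .$$

Now fix $A$ large enough that the bound on $G_t$ holds and $(2C_1+\frac14)\kappa\le1$. Since $a_t\le\kappa$,

$$\|R_{t+1}\|^2\le\big[(1-a_t/2)^2+C_1\kappa a_t\big]B_t^2\le(1-C_1\kappa a_t)B_t^2\le B_{t+1}^2 .$$

**The last $m$ steps.** With $A$ fixed, $b_t=O(1/m)$ for $t\ge2m$. Lemma 5(c) then gives $\sigma_t=O(\sigma_N)$ in this range, and $\sigma_N^2=1-\lambda^2/4\le\eta$. Here $p_t=0$, so by (14),

$$\|R_N\|^2\le B_{2m}^2+\sum_{t=2m}^{N-1}\|\rho_t\|^2=O(\eta m^{-3}+m^{-4}).$$

Also $\tilde a_{N-1}\le b_{N-1}/m=O(m^{-2})$. Since $\eta\ge1/m$, Lemma 6 completes the proof. ∎

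## D Complexity Proofs

*Proof of Theorem 1.* Lemma 2 gives $4-F(x_t)^2\ge2(2-|F(x_t)|)\ge1/T$. Lemma 3 then gives $\|\nabla F(x_t)\|\ge1/(8T^2)$ for every $t$. Lemma 1 transfers this bound to $f$. ∎

*Proof of Theorem 2.* The algorithm makes at most $1+7N=T$ queries, one of which is $z_N$. Apply Lemma 4 with $\eta=A^2/m$, and then Lemma 1. ∎

*Proof of Corollary 1.* The first claim follows by letting $d\to\infty$ in Theorems 1 and 2.

For the upper bound on $\mathsf T(\varepsilon,\lambda)$, apply Lemmas 1 and 4 with

$$m=\Big\lceil\max\big\{A^4,\ A^2/\eta,\ (2C\sqrt\eta/\varepsilon)^{2/3}\big\}\Big\rceil .$$

For the lower bound, consider a successful sequence of algorithms. By Lemma 1, for large $d$ some run has a queried point with $\|\nabla F(x)\|\le2\varepsilon$ and $|F(x)-\lambda|\le2\varepsilon\le\eta/2$. At this point $\eta/2\le2-|F(x)|\le3\eta/2$. Lemma 2 forces $T\ge1/(3\eta)$, and Lemma 3 forces $T^{3/2}\ge\sqrt\eta/(16\varepsilon)$. ∎

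*Proof of Corollary 2.* By induction, each query of Algorithm 1 is a linear combination of $e_0$, $n_0$ and the earlier $\xi_i$ with deterministic coefficients. Indeed, these coefficients depend only on the schedule and the Gram matrix of earlier queries. The $\xi_i$ are obtained by orthonormalizing the gradients against $V_0$ and one another. By Appendix A, this procedure is almost surely nondegenerate, and hence locally continuous in the replies.

Run the same procedure with each gradient replaced by forward differences, at a cost of $d+1$ evaluations. Sample paths are smooth, so the output converges almost surely to $z_N$ as the differencing width tends to zero. For a sufficiently small deterministic width, the gradient at the output changes by at most $T^{-2}$ with probability at least $1-\delta$. Theorem 2 and $d\ge T^6/\delta$ now give gradient norm $O(T^{-2})=O((d/n)^2)$. ∎
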